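# Entropy of random symbolic sequences with a narrow spectral valley at zero frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much entropy a stationary sequence over a finite alphabet must lose when long-range pair correlations suppress its spectral density $S$ in a narrow band $|k|<\delta$. Put $R_\delta=\frac1{4\pi}\int_{-\delta}^{\delta}\ln^+(1/S)\,dk$. Suppose that, as $\delta\to0$, the word probabilities approach those of an ergodic sequence of entropy $h_*$ and $R_\delta\to R$. Then the entropy is asymptotically at most $\max(h_*-R,0)$. The bound is attained for every ergodic limit and every $R$. No Markov property is assumed, and $R$ need not be small. In particular, the entropy of binary sequences tends to zero once $R\ge\ln2$. We also find the exponent of the largest number of words with nearly the same low-frequency content. The results are asymptotic in $\delta$, with no rate of convergence.

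## I. Introduction

A long symbolic sequence, such as a DNA text or the list of layers in a disordered filter, is usually known through two kinds of data. Word probabilities describe it at short distances. At long distances only the pair correlator can be measured or designed. One would like to know what these data together say about the entropy.

Melnik and Usatenko [1] studied this question for binary additive Markov chains with a weak normalized correlator $K(r)=C(r)/C(0)$. In natural units their result is

$$h\simeq h_0-\tfrac12\sum_{r\ge1}K^2(r), \tag{1}$$

where $h_0$ is the entropy of independent symbols. They suggested that such a relation should hold beyond Markov chains. They also proposed a theory in which the statistics of short words, however strongly correlated, serves as the starting approximation.

The correction in Eq. (1) is the quadratic term of the Kolmogorov–Szegő integral

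$$\frac1{4\pi}\int_{-\pi}^{\pi}\ln\frac{C(0)}{S(k)}\,dk, \tag{2}$$

which is the entropy loss of a Gaussian sequence [2]. For symbols the full integral is not even a lower bound on the loss. The symmetric one-step binary chain for which (2) equals $\ln2$ still carries about $0.35$ bit per symbol.

Two general restrictions are known. Borichev, Sodin and Weiss [3] proved that a finitely valued stationary sequence with an exact spectral gap is periodic, and asked for further restrictions on such spectra. Tamir [4] bounded the entropy of integer sequences through $\int\ln(S+1/12)$, an expression insensitive to a narrow valley of any depth.

We show that for a narrow valley at zero frequency the Gaussian integral is exactly the least possible loss, until the entropy is exhausted. This holds over an arbitrary ergodic short-range background. The upper bound covers all stationary sequences, including those whose hidden structure is tailored to the valley.

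The outline of the proof comes from the dimension theory of self-similar measures. Hochman [5] showed that, under exponential separation, such a measure either has full dimension or loses no entropy. Shmerkin [6] obtained the $L^q$ version, from which Jordan and Rapaport [7] derived the case of dependent symbols. Recent work removes the separation hypothesis for independent symbols [8]. Our problem is infinite-dimensional, and we use none of these theorems. We work instead with the tail $\sigma$-field of a noisy observation, an object familiar from the stability theory of filters [9].

Section II collects notation and introduces a space of test functions. Section III proves the main inequality, with one deterministic lemma deferred to the Appendix, and Sec. IV discusses it. Section V treats finite words and proves sharpness. Section VI gives an application to spectral design.

## II. Stationary sequences and slow test functions

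Let $a=(a_j)_{j\in\mathbb Z}$ be a stationary sequence with values in a fixed set $\mathcal A\subset[-1,1]$ of $d$ numbers. Write $a_s^t=(a_s,\dots,a_t)$ and $a_{<s}=(a_j)_{j<s}$. The differential entropy and the source entropy are

$$h_L=H(a_0\mid a_{-L}^{-1}),\qquad h=H(a_0\mid a_{<0}).$$

Convergence $a^{(i)}\to a$ means convergence of all word probabilities. We write $x_+=\max(x,0)$ and $\ln^+x=(\ln x)_+$.

Let $S$ be the density, with respect to $dk/2\pi$, of the absolutely continuous part of the spectral measure of the covariance $C(r)$. A singular part is allowed. The *weight of the valley* is

$$R_\delta(a)=\frac1{4\pi}\int_{-\delta}^{\delta}\ln^+\frac1{S(k)}\,dk. \tag{3}$$

We shall use the Gaussian channel bound [2], also in its conditional form. If $X$ has covariance matrix $\Sigma$ and $\gamma$ is an independent standard Gaussian vector, then

$$I(X;X+\epsilon\gamma)\le\tfrac12\ln\det(1+\epsilon^{-2}\Sigma)\le\frac{\operatorname{tr}\Sigma}{2\epsilon^2}. \tag{4}$$

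Fix $R>0$. The letter $c$ denotes constants depending only on $R$. Put

$$\Theta(z)=\exp\Big(-R\,\frac{1+z}{1-z}\Big).$$

Let $\mathcal M$ consist of the real sequences $f\in\ell^2(\mathbb Z_{\ge0})$ for which $\hat f(z)=\sum f(j)z^j$ is orthogonal to $\Theta H^2$, where $H^2$ is the Hardy space. This is the model space of $\Theta$ [10].

**Lemma 1.** *Each $f\in\mathcal M$ extends to an entire function, real on the real axis, and the resulting space is invariant under integer translations. With $\|f\|_b^2=\sum_{j\ge b}f(j)^2$ for $b\in\mathbb Z$,*

$$|f(t)|\le c\,e^{c\sqrt{|t-b|}}\|f\|_b\quad(t\in\mathbb C),\qquad \sup_{f}\frac{f(b)^2}{\|f\|_b^2}=1-e^{-2R}. \tag{5}$$

*In particular, all the norms $\|\cdot\|_b$ are equivalent.*

*Proof.* The reproducing kernel of the model space has diagonal

$$\frac{1-|\Theta(z)|^2}{1-|z|^2}\le\frac{2R}{|1-z|^2},\qquad |z|<1.$$

Its value at $z=0$ gives the second formula for $b=0$.

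The function $\hat f$ continues analytically to $\overline{\mathbb C}\setminus\{1\}$. Outside the disc it equals $\Theta(z)z^{-1}\hat g(1/z)$ for some $g\in\mathcal M$ of the same norm [10]. Hence $\hat f(\infty)=0$, and $|\hat f(z)|\le ce^{c/|1-z|}\|f\|_0$ for $|1-z|\le\frac12$. The extension is

$$f(t)=-\frac1{2\pi i}\oint_{|z-1|=s}\hat f(z)z^{-t-1}dz,\qquad 0<s\le\tfrac12 .$$

Taking $s=(4+|t|)^{-1/2}$ gives the first formula for $b=0$.

The backward shift preserves $\mathcal M$ and acts on the extensions as $f\mapsto f(\cdot+1)$. It is onto: since $\Theta(0)\neq0$, a suitable constant added to $z\hat f$ makes it orthogonal to $\Theta H^2$. Translation gives (5) for every $b$. ∎

Let $\gamma_j$ be standard Gaussian variables, independent of each other and of $a$. For $f\in\mathcal M$ define

$$u_{s,b}(f)=\sum_{s\le j<b}f(j)a_j,\qquad \xi_b(f)=\sum_{j\ge b}f(j)\gamma_j .$$

Thus $u_{s,b}$ is a bounded functional on $\mathcal M$, and $\xi_b$ is white noise on $(\mathcal M,\|\cdot\|_b)$. The entropy of a word that survives their joint observation is

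$$B_n^\epsilon(a)=H\big(a_0^{n-1}\mid a_{<0},\;u_{0,n}+\epsilon\xi_n\big). \tag{6}$$

The functional $u_{0,n}$ lies in a fixed $n$-dimensional space, so this observation is an ordinary Gaussian channel. The quantity $B_n^\epsilon$ is nondecreasing in $\epsilon$.

## III. Differential entropy

**Theorem 1.** *Let $a^{(i)}\to a$ be stationary sequences over $\mathcal A$. Suppose that $\delta_i\to0$ and $\liminf_iR_{\delta_i}(a^{(i)})\ge R$, where $0\le R<\infty$. If $a$ is ergodic, then*

$$\limsup_i h(a^{(i)})\le\big(h(a)-R\big)_+ . \tag{7}$$

*For general $a$, the right-hand side is to be averaged over the ergodic components of $a$.*

For $R=0$ this is upper semicontinuity of entropy, so let $R>0$. We first replace the spectral hypothesis by a statement about the limit sequence.

**Lemma 2.** *Under the hypotheses of Theorem 1, for every $\epsilon>0$,*

$$\limsup_i h(a^{(i)})\le\liminf_n B_n^\epsilon(a)/n .$$

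*Proof.* Pass to a subsequence along which $h(a^{(i)})$ tends to its upper limit $h_\infty$. We may assume that all these entropies are positive. The linear prediction errors are then positive, so $S_i=|G_i|^2$ for an outer function $G_i(z)=\sum_r G_{i,r}z^r$.

Choose $\theta_i\in[0,1]$ so that the measures

$$d\nu_i=\frac{\theta_i}{4\pi}\,\mathbf 1_{|k|<\delta_i}\ln^+(1/S_i)\,dk$$

have masses tending to $R$. The outer functions

$$E_i(z)=\exp\Big(-\int\frac{e^{ik}+z}{e^{ik}-z}\,d\nu_i\Big)$$

converge to $\Theta$ locally uniformly in the disc. On the circle $|G_i/E_i|^2\le\max(S_i,1)$, so the quotients are bounded in $H^2$. Along a further subsequence, therefore, $G_i$ converges coefficientwise to some $G\in\Theta H^2$.

By Wold's decomposition, the error of the best linear prediction of $a_j^{(i)}$ from $a^{(i)}_{<0}$ is $\sum_{l=0}^jG_{i,j-l}w_l$, with orthonormal $w_l$. Equation (4) gives

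$$nh(a^{(i)})-B_n^\epsilon(a^{(i)})\le\frac1{2\epsilon^2}\sum_{l=0}^{n-1}\ \sup_{\|f\|_n=1}\Big(\sum_{l\le j<n}G_{i,j-l}f(j)\Big)^2 .$$

Let $i\to\infty$ with $n$ fixed. Since $z^lG\perp\mathcal M$, the inner sum becomes $-\sum_{j\ge n}G_{j-l}f(j)$. Moreover, $B_n^\epsilon$ is upper semicontinuous, being the infimum of the continuous quantities obtained by conditioning on finite pasts. Thus

$$B_n^\epsilon(a)\ge nh_\infty-\frac1{2\epsilon^2}\sum_{l=1}^n\sum_{r\ge l}G_r^2=nh_\infty-o(n).\qquad∎$$

The past $a_{<0}$ determines the ergodic component, so $B_n^\epsilon(a)$ is the average of its values on the components. By Lemma 2 and Fatou's lemma, it remains to prove that for ergodic $a$

$$\lim_{\epsilon\to0}\ \limsup_n B_n^\epsilon(a)/n\le\big(h(a)-R\big)_+ . \tag{8}$$

Consider, modulo null sets, the tail $\sigma$-fields

$$\Pi=\bigcap_s\sigma(a_{<s}),\qquad \mathcal T_b=\bigcap_{s<b}\sigma\big(a_{<s},\;u_{s,b}+\xi_b\big).$$

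In both intersections the fields decrease as $s\to-\infty$. The next lemma isolates the directions in which $\mathcal T_0$ depends on the noise. It shows that in those directions weak noise can be recovered.

**Lemma 3.** *There is a $\Pi$-measurable closed subspace $U=U(a)\subset\mathcal M$ with the following properties.*

1. *Replacing $(a_j)$ by $(a_{j+1})$ replaces $U$ by $\{f(\cdot+1):f\in U\}$.*
2. *If $U=\{0\}$ almost surely, then $\mathcal T_0=\Pi$.*
3. *Let $g(a)\in U(a)$ be bounded and measurable, and let $\eta>0$. There are $\epsilon\in(0,1)$ and $m$ such that, for every $s<0$, the variable $\xi_0(g)$ can be estimated with mean square error at most $\eta$ from*
$$a_{<s},\qquad a_{-m}^{m},\qquad (u_{s,0}+\epsilon\xi_0)|_U .$$

*Proof.* Record a functional by its values $o\in\mathbb R^{\mathbb N}$ on an orthonormal basis of $(\mathcal M,\|\cdot\|_0)$. The laws of $v+\xi_b$, for bounded functionals $v$ and $b\in\mathbb Z$, are all equivalent. Indeed, they differ by Cameron–Martin shifts and invertible finite-rank changes of covariance [11].

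The bounded $\mathcal T_b$-measurable variables are exactly the bounded variables $\phi(a,\xi_b)$ such that, for every $s<b$, some function $\phi_s$ satisfies

$$\phi(a,o)=\phi_s(a_{<s},\,u_{s,b}+o)\quad\text{almost everywhere.} \tag{9}$$

This class is preserved by $o\mapsto o+v$ for a fixed bounded functional $v$.

Let $U_b(a)$ be the smallest closed subspace $U$ such that all these functions $\phi(a,\cdot)$ depend only on $o|_U$. It suffices to use a countable family of $\phi$ that is dense in measure.

To see that this subspace exists, put $\Phi(a,v)=\mathbb E_\xi\,\phi(a,\xi_0+v)$. This function is smooth in $v$, and it determines $\phi(a,\cdot)$ because Gaussian exponentials span $L^2$. Conditioning $\phi$ on $\xi_0|_U$ replaces $v$ in $\Phi$ by its orthogonal projection onto $U$. Hence $\phi(a,\cdot)$ depends only on $o|_U$ if and only if all gradients $\nabla_v\Phi(a,v)$ belong to $U$. So $U_b(a)$ is the closed span of countably many such gradients.

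Put $U=U_0$. Translating the argument $o$ does not change this span. By (9), $U$ is therefore a function of $a_{<s}$ for every $s$, that is, it is $\Pi$-measurable.

A function $\phi$ satisfies (9) for $b=0$ if and only if $\phi(a,o+u_{0,1})$ satisfies it for $b=1$. Thus $U_1=U_0$, and stationarity gives property 1. If $U=\{0\}$, each $\phi_s$ is constant in its second argument, which gives property 2.

For property 3, take $\phi$ satisfying (9) with $b=0$, and average over an independent copy $\xi'$ of $\xi_0$:

$$\phi^\epsilon=\mathbb E_{\xi'}\,\phi\big(a,\ \epsilon\xi_0+\sqrt{1-\epsilon^2}\,\xi'\big).$$

By (9) and the definition of $U$, this is a function of $a_{<s}$ and $(u_{s,0}+\epsilon\xi_0)|_U$ for every $s$. The averaging multiplies the Hermite component of degree $j$ by $\epsilon^j$. Therefore

$$\big\|\phi^\epsilon-\Phi(a,0)-\epsilon\,\xi_0(\nabla\Phi(a,0))\big\|_{L^2}\le\epsilon^2\|\phi\|_\infty .$$

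Consequently

$$\epsilon^{-1}\big(\phi^\epsilon-\mathbb E[\Phi(a,0)\mid a_{-m}^m]\big)$$

approximates $\xi_0(\nabla\Phi(a,0))$ arbitrarily well, if first $\epsilon$ is small and then $m$ is large. The error does not depend on $s$. Translates of $\phi$ give the same conclusion for each $\nabla\Phi(a,v)$.

Finally, $g$ is an $L^2$ limit of finite combinations of these gradients whose coefficients depend on finitely many symbols. Indeed, a section of $U$ orthogonal to all such combinations is orthogonal to each gradient at almost every $a$, so it vanishes. Since $\mathbb E\,\xi_0(g-g')^2=\mathbb E\|g-g'\|_0^2$, property 3 follows. ∎

By ergodicity, either $U=\{0\}$ almost surely or $U\ne\{0\}$ almost surely.

**First case: $U=\{0\}$.** Here the observation gains $R$ per symbol. Put

$$O=u_{-n,0}+\xi_0,\qquad O'=u_{-n,1}+\xi_1,\qquad I_n=I(a;O\mid a_{<-n})=nh-B_n^1 .$$

Note that $O'(f)=O(f)+(a_0-\gamma_0)f(0)$, that $\gamma_0$ is independent of $(a,O')$, and that $I(\gamma_0;\xi_0)=R$ by (5). With every information conditioned on $a_{<-n}$,

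$$\begin{aligned}I_{n+1}&\ge I(a;O'\mid a_0)=I(a;O\mid a_0,\gamma_0)\\&=I(a,\gamma_0;O)-I(a_0,\gamma_0;O)=I_n+R-I(a_0,\gamma_0;O).\end{aligned}$$

In unconditioned notation the last term is

$$I(a_0,\gamma_0;O,a_{<-n})-I(a_0;a_{<-n}).$$

Both informations are at most $\ln d+R$. By reverse martingale convergence the difference tends to $I(a_0,\gamma_0;\mathcal T_0)-I(a_0;\Pi)$, which is zero by property 2. Thus $\liminf I_n/n\ge R$, and (8) follows.

**Second case: $U\neq\{0\}$.** We show that the left-hand side of (8) is zero. For a closed subspace $U\subset\mathcal M$ put

$$p_t(U)=\ln\Big(1+\sup_{f\in U}\frac{f(t)^2}{\|f\|_{t+1}^2}\Big)\in[0,2R].$$

Given $\Lambda\ge1$, call a site $t$ *$(n,N)$-resolved* if some $f\in U$ satisfies

$$f(t)=1,\qquad \sum_{t<j\le t+n}f(j)^2+\|f\|_N^2<1/\Lambda . \tag{10}$$

This property persists when $n$ decreases or $N$ increases. The following statement plays the role of exponential separation. It is proved in the Appendix.

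**Lemma 4.** *For $r,\rho>0$ and $\Lambda\ge1$ there are integers $q\ge3$ and $n_0$ with the following property. Let $n\ge n_0$ and $N=qn$, and let $U\subset\mathcal M$ be any closed subspace with $\sum_{0\le t<N}p_t(U)\ge rN$. Then, in one of the blocks $[in,(i+1)n)$, $0\le i<q$, all but at most $\rho n$ sites are $(n,N)$-resolved.*

*Step 1. Most sites are resolved.* The sequence $p_t(U(a))$ is stationary and ergodic. Its mean $2r$ is positive, since otherwise every $f\in U$ would vanish at all integers. Fix $\rho$ and $\Lambda$, take $q$ from Lemma 4, and choose $Q=q^l$ with $(1-1/q)^l\le\rho$.

Subdivide $[0,Qn)$ into $q$ equal parts, $l$ times in succession. By the ergodic theorem, with probability tending to one as $n\to\infty$, the average of $p_t$ is at least $r$ on each of the resulting intervals.

Apply Lemma 4 to $[0,Qn)$ and remove the block it provides. Apply its translates to the remaining $q-1$ blocks, and continue for $l$ rounds. This shows that at most $2\rho Qn$ sites fail to be $(n,Qn)$-resolved.

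Now put $N=(Q+1)n$. By stationarity and monotonicity, for large $n$ each $t\in[0,n)$ is $(n,N)$-resolved with probability at least $1-3\rho$.

*Step 2. A fine observation nearly determines the word.* For $n\le b\le N$ put

$$Z_b=(u_{0,n}+\epsilon\xi_b)|_U,\qquad 0<\epsilon\le1 .$$

Condition on $a_{<0}$, which fixes $U$. For each resolved $t\in[0,n)$ choose $f_t$ as in (10). Let $F$ be the matrix with entries $f_t(j)$ for $t<j<n$, and zeros elsewhere. Then $\|F\|_{HS}^2\le n/\Lambda$.

Reveal in addition $Y=Fa_0^{n-1}+\theta\gamma'$, where $\gamma'$ is a fresh standard Gaussian vector and $\theta=\Lambda^{-1/4}$. The conditional covariance $\Sigma$ of the word has trace at most $n$. By (4) and the inequality $\frac12\ln(1+x^2)\le x$, the extra information is at most

$$\theta^{-1}\|F\Sigma^{1/2}\|_{\rm tr}\le\theta^{-1}\|F\|_{HS}\sqrt n\le n\Lambda^{-1/4}.$$

For resolved $t$, the data $a_{<t}$, $Z_N(f_t)$ and $Y_t$ give $a_t$ up to a Gaussian error of variance at most $\Lambda^{-1}+\Lambda^{-1/2}$. The chain rule and Fano's inequality yield

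$$H(a_0^{n-1}\mid a_{<0},Z_N)\le n\,[\,3\rho\ln d+\chi(\Lambda)\,], \tag{11}$$

where $\chi$ depends only on the alphabet and $\chi(\Lambda)\to0$ as $\Lambda\to\infty$.

*Step 3. Refining the observation gives little information.* Let $\mathcal S=\sigma(a_{<0},a_n^{2N})$. Since $Z_n$ is a function of the data in (6),

$$B_n^\epsilon\le H(a_0^{n-1}\mid\mathcal S,Z_n)+I(a_{<n};a_n^{2N}). \tag{12}$$

The last term equals $H(a_n^{2N})-(2N-n+1)h$, which is $o(n)$ for fixed $Q$.

Let $g_b\in U$ represent the functional $f\mapsto f(b)$ on $(U,\|\cdot\|_b)$. Given $U$, we can write $\gamma_b=\xi_b(g_b)+\gamma''$, where $\gamma''$ is Gaussian and independent of $(a,Z_b)$. By (5), its variance is at least $e^{-2R}$.

Observing $Z_{b+1}$ gives the same information about $a$ as observing $(Z_b,\gamma_b)$. Also, $\xi_b(g_b)$ is a function of $(a,Z_b)$. So (4) gives

$$H(a_0^{n-1}\mid\mathcal S,Z_b)-H(a_0^{n-1}\mid\mathcal S,Z_{b+1})\le\tfrac12e^{2R}\,\mathbb E\operatorname{Var}\big(\xi_b(g_b)\mid\mathcal S,Z_b\big). \tag{13}$$

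The expected variance is always at most $1$.

Choose $\epsilon$ and $m$ from Lemma 3 for $g=g_0$ and $\eta=\rho/Q$. For large $n$ and $n+m\le b<N$, the data $(\mathcal S,Z_b)$ determine $a_{<0}$, $a_{b-m}^{b+m}$ and $(u_{0,b}+\epsilon\xi_b)|_U$. By property 3, translated by $b$, the expected variance in (13) is then at most $\eta$.

Summing (13) over $n\le b<N$ and using (11) and (12), we obtain

$$\limsup_n B_n^\epsilon/n\le3\rho\ln d+\chi(\Lambda)+\tfrac12e^{2R}\rho .$$

Since $\rho$ and $\Lambda$ were arbitrary, (8) holds. This proves Theorem 1. ∎

## IV. Discussion

Theorem 1 has a form that applies to a single sequence.

**Corollary 1.** *For each $L\ge0$ there is a function $\omega_L(\delta)$, depending only on $L$ and the alphabet and tending to zero with $\delta$, such that every stationary sequence satisfies*

$$h\le h_L\Big(1-\frac{R_\delta}{\ln d}\Big)_++\omega_L(\delta).$$

*In particular,*

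$$h\le(\ln d-R_\delta)_++\omega_0(\delta). \tag{14}$$

*Proof.* Otherwise the inequality fails by a fixed amount for sequences $a^{(i)}$ with $\delta_i\to0$. Pass to a subsequence such that $a^{(i)}\to a$ and $\min(R_{\delta_i},\ln d)\to R$. For $0\le x\le\ln d$ we have $(x-R)_+\le x(1-R/\ln d)$. Theorem 1 therefore gives

$$\limsup_i h(a^{(i)})\le h(a)\,(1-R/\ln d).$$

Since $h(a)\le h_L(a)=\lim_i h_L(a^{(i)})$, this is a contradiction. ∎

To compare with Eq. (1), consider a spectrum with $S/C(0)=e^{-2\pi R/\delta}$ in the band and constant outside it. Its correlator is weak and long-ranged: $K(r)=O(\delta)$ for all $r\ne0$. Equation (1) gives a loss of about $\delta/4\pi$, which tends to zero. Yet by (14), any balanced binary sequence with this spectrum loses at least $\min(R,\ln2)-o(1)$. Thus the spectral logarithm has to be kept in full, even when $\sum K^2(r)$ is arbitrarily small.

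Both restrictions on the valley matter. The Markov chain in the Introduction shows that it cannot be replaced by the whole frequency interval.

Nor can weights at different frequencies be added in (7). Take the extremal sequences of Theorem 3 below, with $R<h(a)$. Insert a fixed symbol after each letter and choose the origin at random. The spectral density becomes $\frac12S(2k)$, with valleys of weight $R/2$ at both $k=0$ and $k=\pi$. The entropy loss is only $R/2$.

## V. Finite random sequences

For a word $x\in\mathcal A^n$ put $\tilde x(k)=\sum_jx_je^{ijk}$. Given $R>0$ and a target $y\in L^2(-\delta,\delta)$, define

$$\mathcal F(y)=\Big\{x\in\mathcal A^n:\ \frac1{2\pi n}\int_{-\delta}^{\delta}|\tilde x-y|^2dk\le e^{-2\pi R/\delta}\Big\}.$$

**Theorem 2.** *There is a function $\omega(\delta)$, depending only on the alphabet and tending to zero with $\delta$, such that for all $n$, $R$ and $y$,*

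$$|\mathcal F(y)|\le\exp\big(n[(\ln d-R)_++\omega(\delta)]\big). \tag{15}$$

*For fixed $\delta$ and $R$ and all large $n$, some $y$ satisfies $|\mathcal F(y)|\ge\exp\big(n(\ln d-R-\delta)_+\big)$.*

*Proof.* Let $\mathcal F\subset\mathcal F(y)$ be nonempty. Concatenate independent uniform words from $\mathcal F$, and shift the result uniformly modulo $n$. This gives a stationary sequence of entropy $n^{-1}\ln|\mathcal F|$.

Its periodic mean profile contributes finitely many spectral lines, and its spectral density is $S(k)=n^{-1}\operatorname{Var}\tilde x(k)$. Hence, by Jensen's inequality,

$$\frac1{2\pi}\int_{-\delta}^{\delta}S\,dk\le e^{-2\pi R/\delta},\qquad R_\delta\ge R-\frac{\delta}{2\pi}\ln\frac\pi\delta . \tag{16}$$

Now (14) gives (15).

For the converse, the form $\frac1{2\pi}\int_{-\delta}^{\delta}|\tilde x|^2dk$ has a Toeplitz matrix with eigenvalues in $[0,1]$. Put $\varepsilon=e^{-\pi R/\delta}/\sqrt2$. By Szegő's distribution theorem [12], only $(\delta/\pi+o(1))n$ eigenvalues exceed $\varepsilon^2$.

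In the span of their eigenvectors, cover the ball of radius $\sqrt n$ by balls of radius $\varepsilon\sqrt n$. The other directions contribute at most $\varepsilon^2n$ to the form. Thus, for large $n$, the set $\mathcal A^n$ is covered by at most

$$(3/\varepsilon)^{(\delta/\pi+o(1))n}\le e^{n(R+\delta)} \tag{17}$$

sets $\mathcal F(y)$. One of them has the required size. ∎

Borwein and Erdélyi [13] showed that $e^{-{\rm const}/\delta}$ is the scale of smallness on a short arc for polynomials with restricted coefficients. Theorem 2 gives the sharp concentration probability on this scale, maximized over targets. For independent uniform symbols and large $n$ it is $\exp(-n[\min(R,\ln d)+o(1)])$ as $\delta\to0$.

The same construction shows that Theorem 1 cannot be improved.

**Theorem 3.** *Let $a$ be ergodic, $R>0$ and $\delta_i\to0$. There are mixing sequences $a^{(i)}\to a$, with smooth spectral densities and no singular spectrum, such that*

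$$\liminf_iR_{\delta_i}(a^{(i)})\ge R,\qquad h(a^{(i)})\to\big(h(a)-R\big)_+ .$$

*Proof.* Fix $i$ and take $n\ge i^2$ large. By the ergodic and Shannon–McMillan theorems, at least $e^{n(h(a)-1/i)}$ words of length $n$ have all frequencies of subwords of length at most $i$ within $1/i$ of the probabilities for $a$.

By (17), a nonempty set $\mathcal F$ of at least $e^{n(h(a)-R-\delta_i-1/i)}$ such words lies in one $\mathcal F(y)$. The corresponding concatenations converge to $a$ and satisfy (16). Their entropies have lower limit at least $(h(a)-R)_+$.

To obtain mixing, insert one extra fixed symbol between consecutive words, independently with probability $p$. The result is a function of a finite irreducible aperiodic Markov chain. It is therefore mixing, with exponentially decaying covariance. Its entropy is at least $\ln|\mathcal F|/(n+p)$.

As $p\to0$, its word probabilities and spectral measure converge to the previous ones. Apply Jensen's inequality on the closed band with small open neighborhoods of the lines removed. This recovers the bound on $R_\delta$ in (16) with arbitrarily small error. Take $p=p_i$ small enough. Theorem 1 supplies the matching upper limit. ∎

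## VI. Application to spectral design

Sequences with suppressed spectral intervals are used to design superlattices and waveguides with selective transmission [14]. The obstacles to generating binary sequences with prescribed spectra were studied in Ref. [15]. An exact gap forces periodicity [3], while one-bit noise shaping achieves exponentially small low-frequency errors [16]. The results above give the exact tradeoff between disorder and the depth of a narrow valley in the diffuse, that is, absolutely continuous, spectrum.

**Corollary 2.** *Fix $0<h<\ln d$. Among stationary sequences of entropy at least $h$, with spectral lines allowed,*

$$\inf\ \frac1{2\delta}\int_{-\delta}^{\delta}S(k)\,dk=\exp\Big[-\frac{2\pi}{\delta}\big(\ln d-h+o(1)\big)\Big],\qquad\delta\to0 .$$

*Proof.* For small $\delta$, Eq. (14) gives $R_\delta\le\ln d-h+\omega_0(\delta)$. By Jensen's inequality the band average is at least $e^{-2\pi R_\delta/\delta}$. For the opposite inequality, use the second part of Theorem 2 with $R=\ln d-h-\delta$, together with (16). ∎

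For example, suppose that a binary sequence keeps half a bit per symbol and that the band is a fraction $1/\lambda$ of all frequencies. The least possible diffuse level is then $2^{-\lambda(1+o(1))}$.

## VII. Conclusion and perspectives

(i) A narrow valley of weight $R$ at zero frequency lowers the entropy $h_*$ of an ergodic background at least to $(h_*-R)_+$, and this value is attained. For such correlations, this is an exact form of the combined description by word statistics and pair correlator proposed in Ref. [1].

(ii) The proof uses compactness and tail $\sigma$-fields, so it gives no estimate for $\omega_L(\delta)$.

(iii) The extremal sequences may have spectral lines, or very thin peaks, inside the valley. We do not prove that a completely prescribed correlator with $R<\ln d$ is realizable. The corresponding question for words is whether the target $y=0$ attains the exponent in (15).

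(iv) Equation (7) does not extend to the sum of the weights of several valleys. Whether the weaker bound (14) extends to arbitrary frequency sets of small measure is not settled here.

## Appendix

We prove Lemma 4. Equip $U$ with the norm $\|\cdot\|_N$. For a finite set $J\subset\mathbb C$, let $A_J$ be the evaluation map $f\mapsto(f(t))_{t\in J}$, written in a real orthonormal basis of $U$. Put

$$\ell(J)=\ln\det(1+A_JA_J^*).$$

For real points and $t\notin J$, the determinant lemma gives

$$\ell(J\cup\{t\})-\ell(J)=\ln\Big(1+\sup_{f\in U}\frac{f(t)^2}{\|f\|_N^2+\sum_{j\in J}f(j)^2}\Big). \tag{A1}$$

These increments decrease with $J$ and increase with $U$. Intervals in the argument of $\ell$ stand for their integer points. Adding points from right to left, we get

$$\ell[0,N)=\sum_{0\le t<N}p_t(U)\ge rN .$$

By (5), $|f(t)|\le e^{c\sqrt N}\|f\|_N$ for $|t|\le6N$. Suppose that $J$ has at most $N$ points and lies in a disc of radius $m$, $1\le m\le N$, whose center has modulus at most $4N$. Taylor approximation bounds the singular values of $A_J$ by

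$$\sigma_{i+1}\le e^{c\sqrt N}(m/2N)^i,\qquad\text{so that}\qquad \ell(J)\le\frac{cN}{\ln(2N/m)} . \tag{A2}$$

Put $\Lambda'=\ln[4(1+\Lambda)]$. We find an interval on which $\ell$ is large, and then show that this is impossible if every block has many unresolved sites.

**1. An interval with a large determinant.** Define

$$\ell_\kappa(J)=\ln\det\big(1+e^{-\kappa\sqrt N}A_JA_J^*\big).$$

By (A2), all but $c\sqrt N$ singular values contribute a bounded total to $\ell[0,N)$. For a small $\kappa=\kappa(r,R)>0$ and large $N$, we therefore have $\ell_\kappa[0,N)\ge rN/2$.

Fix an integer $L$ with $rL/2\ge\Lambda'+3$, and a large integer $q_0$. The number $q$ will be a multiple of $q_0L$. Since $\ell_\kappa$ is subadditive, one of the $q_0$ equal parts $J_0$ of $[0,N)$ satisfies $\ell_\kappa(J_0)\ge rN/2q_0$. Let $J\subset J_0$ be an interval of $m=N/(q_0L)$ sites.

Interpolate $f$ at $D=\lceil c_1\sqrt N/\ln q_0\rceil$ sites of $J$ with spacing $\lfloor m/D\rfloor$. By Hermite's formula on the circle $|t|=2N$, the error on $J_0$ is at most

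$$2e^{c\sqrt N}q_0^{-D}\|f\|_N\le\|f\|_N$$

for a suitable $c_1=c_1(R)$. On $J_0$, the moduli of the Lagrange polynomials sum to at most

$$\frac{(4LD)^{D-1}}{(D-1)!}\le(4eL)^D .$$

Choose $q_0$ so large that $2N(4eL)^{2D}\le e^{\kappa\sqrt N}$ for large $N$. Then

$$e^{-\kappa\sqrt N}A_{J_0}^*A_{J_0}\le A_J^*A_J+E,$$

where $E\ge0$ comes from the interpolation errors and $\operatorname{tr}E\le1$. Hence

$$\ell(J)\ge\ell_\kappa(J_0)-1\ge(\Lambda'+3)m-1 . \tag{A3}$$

The ratio $m/N$ does not depend on $q$, $n$ or $U$.

**2. Shifting a short interval rarely increases its determinant much.** We first note a fact about a nonzero real polynomial $P$ of degree at most $D$, with $D\ge1$. The inequality

$$|P(t+1)|>2|P(t)|$$

holds for at most $cD$ integers $t$.

Indeed, its real solution set is a union of at most $D+1$ intervals. Also, $\ln|P(t+1)/P(t)|$ is $\pi$ times the Hilbert transform of a nonnegative function of integral at most $D$: each root contributes its Poisson kernel, or a point mass, averaged over a unit interval. Kolmogorov's weak-type inequality bounds the total length of the intervals by $cD$.

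For $1\le l\le3n$ let

$$W_l(t)=\det(1+AA^{\mathsf T}),\qquad A=A_{\{t,\dots,t+l-1\}} .$$

This function is entire in $t$ and at least $1$ on the real axis. By the Cauchy–Binet formula and (A2),

$$|W_l(t)|\le\det(1+AA^*)\le e^{cN/\ln q},\qquad |t|\le4N .$$

Its Taylor polynomial of degree at most $cN/\ln q$ thus approximates it within $\frac14$ on $[0,N]$. By the polynomial fact,

$$W_l(t+1)\le4W_l(t) \tag{A4}$$

for all but $cN/\ln q$ integers $t\in[0,N)$.

**3. The contradiction.** Suppose that every block contains more than $\rho n$ unresolved sites. Define the left and right increments

$$\alpha(t,b)=\ell[t,b]-\ell[t+1,b],\qquad \beta(t,b)=\ell[t,b]-\ell[t,b-1].$$

They satisfy

$$\beta(t,b)-\alpha(t,b)=\ln\frac{W_{b-t}(t+1)}{W_{b-t}(t)} .$$

For each $b\in[2n,N)$, the second block before the one containing $b$ supplies more than $\rho n$ unresolved sites $t$ with $n<b-t<3n$. For these sites (A1) gives $\alpha(t,b)\le\ln(1+\Lambda)$.

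At most $cnN/\ln q$ pairs $(t,l)$ violate (A4). So for all but $cN/(\rho\ln q)$ values of $b$, one of these sites has $\beta(t,b)\le\Lambda'$. By monotonicity of the increments, such $b$ satisfy

$$\beta(s,b)\le\Lambda'\qquad\text{for every }s\le b-3n . \tag{A5}$$

For the exceptional $b$ we use the bound

$$\beta(s,b)\le\frac{cN}{b-s},\qquad0\le s<b<N . \tag{A6}$$

It suffices to prove this for $U=\mathcal M$. By translation invariance, $\beta(s,b)$ then depends only on $b-s$ and $N-b$. By (A1) it decreases with the former and increases with the latter, so it decreases with $b$. Therefore $(b-s)\beta(s,b)\le\ell[s,b]\le cN$.

Write the interval in (A3) as $J=[s,s+m)$. By (A2) there is a $\theta>0$, independent of $q$, $n$ and $U$, such that $\theta N<m$ and the first $\lceil\theta N\rceil$ sites of $J$ contribute at most $m$ to $\ell(J)$. Take $q\ge3/\theta$ and add the remaining sites from left to right. Equations (A5) and (A6) give

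$$\ell(J)\le m+\Lambda'm+\frac{cN}{\rho\,\theta\ln q}\le(\Lambda'+2)m$$

once $q$ is large enough. For large $n$ this contradicts (A3). ∎
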